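# Peeling an Expander: Tight Constant-Step Rates for Geometry-Aware Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware consensus, as used in GeoSF, weights each link by a Gaussian kernel of the distance between two models. Its $O(T^{-1/2})$ guarantee over $T$ rounds depends on the spectral gap of the weights that training happens to produce. We determine what can be guaranteed from the gap of the communication graph instead. We consider smooth nonconvex objectives with bounded gradient diversity, fully shared parameters, exact gradients, a fixed temperature, and the best constant step size. Networks are regular, have at most $N\ge T^{2/3}$ clients, have a spectral gap of at least a small fixed constant, and have no mixing eigenvalue below $-3/4$. The worst-case mean squared gradient is then $\Theta(\min\{\sqrt N/T,\,T^{-1/3}\})$ at the averaged model and $\Theta(\min\{\sqrt N/T,\,T^{-1/2}\})$ at the median client. Fixed weights achieve $O(T^{-2/3})$ at every size. The lower bounds come from a cascade in which a bounded number of clients peel an arbitrarily large group off a bounded-degree expander. Sparse links matter: on complete graphs, the averaged model attains $O(T^{-1/2})$ at every size.

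## 1 Introduction

In decentralized federated learning, clients alternate local training with averaging over a communication graph. With fixed weights, the known guarantees scale well. Once the spectral gap is bounded below, adding clients does not weaken them (Koloskova et al., 2020).

Geometry-aware Slow-Fast Learning (GeoSF; Anonymous, 2027) makes the weights depend on the models. A link receives affinity $\exp(-\|\theta_m-\theta_n\|^2/\tau)$, so dissimilar neighbors barely interact. Theorem 1 of that paper gives an $O(T^{-1/2})$ bound that does not grow with the number of clients. However, its spectral gap is the smallest one encountered *during training*, which is an outcome of the algorithm. A system designer controls only the graph. Two questions follow: **1)** Does a well-connected graph suffice for the same guarantee? **2)** If not, what is the best rate that tuning the step size can give?

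We answer both for exact gradients, fully shared parameters, a fixed temperature and constant steps. Under the assumptions of Sec. 4, with a small fixed gap parameter, the optimal worst-case orders are as follows.

| Maximum number of clients | Averaged model | Median client |
|---|---|---|
| $T^{2/3}\le N\le T$ | $\sqrt N/T$ | $\sqrt N/T$ |
| $T\le N\le T^{4/3}$ | $\sqrt N/T$ | $T^{-1/2}$ |
| $N\ge T^{4/3}$ | $T^{-1/3}$ | $T^{-1/2}$ |

In this setting, we make three contributions.

- We construct a *peeling cascade*. At step size $\eta$, a bounded number of clients permanently detach $\Theta(1/\eta)$ others from an expander with $O(\eta^{-2})$ clients.
- We prove *matching upper bounds* that assume nothing about the realized weights. For the averaged model at unrestricted size, they match in all problem parameters as $T\to\infty$.
- We locate the limit of the GeoSF step size $\eta\propto T^{-1/2}$. Its worst-case error at the averaged model is $\Theta(T^{-1/2})$ for $N\le cT$ and $\Omega(1)$ for $N\ge CT$.

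## 2 Related Work

**Decentralized learning with prescribed weights.** For smooth nonconvex objectives with bounded diversity and exact gradients, Koloskova et al. (2020) obtain $O(T^{-2/3})$ independently of the number of clients. Takezawa et al. (2026) sharpen the dependence on topology in the stochastic terms. Both assume that mixing contracts disagreement at a uniform rate.

**State-dependent consensus.** Distance-dependent averaging goes back at least to Perona & Malik (1990) and Hegselmann & Krause (2002). Distance-based filtering is also used against malicious clients (Fang et al., 2024). The closest earlier work on optimization is by Lobel et al. (2011), who study random links whose probabilities decay with distance. They give a two-agent example that diverges at a constant step size, and they prove asymptotic convergence for convex problems with rapidly decreasing steps. We know of no earlier matching bounds, jointly in rounds and network size, for distance-dependent weights.

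**Sources of the techniques.** Decentralized gradient descent is known to descend a penalized energy (Yuan et al., 2016; Zeng & Yin, 2018), and Perona–Malik diffusion descends a bounded one (Black et al., 1998). We combine these views with the positive definiteness of the Gaussian kernel (Schoenberg, 1938). The cascade is inspired by energy criteria for fracture and peeling (Griffith, 1921; Kendall, 1975) and by spreading tears in weak membranes (Blake & Zisserman, 1987). Order-preservation arguments are standard for fronts on lattices (Keener, 1987).

## 3 Methodology

There are $M$ clients with objectives $F_m:\mathbb R^d\to\mathbb R$ and a common initial model $\theta^0$. Write $f=\frac1M\sum_mF_m$.

### 3.1 Geometry-Aware Updates

In round $t$, each edge $\{m,n\}$ has affinity $A^t_{mn}=\exp(-\|\theta^t_m-\theta^t_n\|^2/\tau)$. Let $\mathcal L^t$ be the corresponding weighted Laplacian. The update is

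$$
\alpha_t=\frac1{1+\max_m\sum_nA^t_{mn}},\qquad W^t=I-\alpha_t\mathcal L^t,\qquad \theta_m^{t+1}=G_m\Big(\sum_nW^t_{mn}\theta^t_n\Big), \tag{1}
$$

where $G_m$ performs $K$ gradient steps of size $\eta/K$ on $F_m$. This is GeoSF with every parameter slow and with exact gradients. As in that paper's convergence proof, there is no shrinkage term.

### 3.2 Error Measures

With $\bar\theta^t=\frac1M\sum_m\theta_m^t$, define

$$
\mathcal R_{\rm avg}=\frac1T\sum_{t<T}\|\nabla f(\bar\theta^t)\|^2,\qquad
\mathcal R_{\rm med}=\frac1T\sum_{t<T}\operatorname*{median}_m\|\nabla f(\theta_m^t)\|^2 .
$$

The first is the measure that GeoSF uses for its slow block. The second checks whether a failure also affects a typical client.

### 3.3 The Peeling Mechanism

We first describe the construction informally. Breaking a link requires a pull of constant size, so a client acting alone needs a gradient of order $1/\eta$. Only an $O(\eta^2)$ fraction of clients can have such gradients. Our example detaches a fraction of order $\eta$.

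❶ ***Pooling weak pulls.*** A tree with long branches is attached to an expander at every vertex, like tape on a wall. Its root is pulled loose. Every other tree client pulls with strength only $\sqrt\eta$, but the loosened part transmits its combined pull to the next attached level. Branching makes the process finish in $O(\eta^{-1}\log(1/\eta))$ rounds.

❷ ***Turning separation into error.*** The detached clients then travel a distance of order $\sqrt T$, which shifts the average by $\eta\sqrt T$. Balancing the resulting error $\eta^2T$ against the usual $1/(\eta T)$ gives $T^{-1/3}$. In a second instance, the remaining clients settle where the missing gradients contribute order $\sqrt\eta$ to $\nabla f$. This gives $T^{-1/2}$ for the median.

## 4 Theoretical Analysis

Fix $L,\Delta,\sigma_g,\tau>0$, $\gamma\in(0,1]$ and $K\ge1$.

**Assumption 1** (Smoothness and Initial Gap)**.** *Each $\nabla F_m$ is $L$-Lipschitz, and $\frac1M\sum_m(F_m(\theta^0)-\inf F_m)\le\Delta$.*

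**Assumption 2** (Gradient Diversity)**.** *For every $\theta$, $\frac1M\sum_m\|\nabla F_m(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2$.*

**Assumption 3** (Communication Graph)**.** *The graph is simple and regular. The eigenvalues of $W^0$ on $\mathbf 1^\perp$ lie in $[-3/4,\,1-\gamma]$.*

The matrix $W^0$ is uniform averaging over closed neighborhoods, so Assumption 3 concerns only the graph.

For either error measure, let $\mathcal R(\eta,T,N)$ be its supremum over all instances that satisfy Assumptions 1–3 and have at most $N\le\infty$ clients. Let $\mathcal R^\star(T,N)=\inf_{\eta>0}\mathcal R(\eta,T,N)$.

The constants $c_0,C_0>0$ and $\gamma_0=10^{-9}$ are absolute. All other constants, the asymptotic notation, and the words "small" and "large" may depend on the fixed parameters. They never depend on $\eta,T,N,M,d$ or the instance.

**Theorem 1** (Lower Bounds)**.** *Let $\gamma\le\gamma_0$. There is a constant $C$ such that the following hold for all small $\eta$ and all $N\ge C\eta^{-2}$.*

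*(a) If $T\ge\eta^{-5/4}$, then*
$$
\mathcal R_{\rm avg}(\eta,T,N)\ge c_0\min\Big\{\sigma_g^2,\ \frac{L^2\Delta^2}{\gamma\tau}\min\{\eta^2T,1\}\Big\}.
$$

*(b) If $T\ge\eta^{-2}$, then $\mathcal R_{\rm med}(\eta,T,N)=\Omega(\eta)$.*

*The instances have dimension two and degree at most $1/\gamma$. They satisfy $\frac1M\sum_m\sup_\theta\|\nabla F_m(\theta)\|^2\le\sigma_g^2$, which is stronger than Assumption 2.*

**Theorem 2** (Upper Bounds)**.** *There is a constant $c>0$ such that the following hold under Assumptions 1–3, for all small $\eta$ and all $T\le c\eta^{-3}$.*

*(a) For every $M$,*
$$
\mathcal R_{\rm avg}\le C_0\Big(\frac{\Delta}{\eta T}+\frac{L^2\Delta^2\eta^2T}{\gamma\tau}\Big)+O(\eta),\qquad 
\mathcal R_{\rm med}=O\Big(\frac1{\eta T}+\eta\Big).
$$

*(b) If $M\le c\eta^{-2}$, both errors are $O(1/(\eta T)+\eta^2)$.*

*(c) If the graph is complete and $T\le\eta^{-2}$, then $\mathcal R_{\rm avg}=O(1/(\eta T)+\eta)$.*

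**Theorem 3** (Tight Rates)**.** *Let $\gamma\le\gamma_0$. For all large $T$ and all $N\ge T^{2/3}$,*
$$
\mathcal R^\star_{\rm avg}(T,N)=\Theta\Big(\min\Big\{\frac{\sqrt N}T,\frac1{T^{1/3}}\Big\}\Big),\qquad
\mathcal R^\star_{\rm med}(T,N)=\Theta\Big(\min\Big\{\frac{\sqrt N}T,\frac1{T^{1/2}}\Big\}\Big).
$$
*Moreover, $\mathcal R^\star_{\rm avg}(T,\infty)$ is within absolute constant factors of $\big(L^2\Delta^4/(\gamma\tau T)\big)^{1/3}$.*

**Remark 1.** Take the GeoSF step size $\eta\propto T^{-1/2}$ and $\gamma\le\gamma_0$. Theorem 2(b) and Eq. (9) below give worst-case error $\Theta(T^{-1/2})$ for $2\le N\le cT$. Theorem 1(a) gives $\mathcal R_{\rm avg}=\Omega(1)$ for $N\ge CT$. Hence the realized gap in the GeoSF theorem cannot be replaced by the gap of the graph. That theorem is not contradicted, since the realized gap in our example is $e^{-\Omega(1/\eta)}$.

**Remark 2.** The last expression in Theorem 3 does not contain $\sigma_g$. Any positive diversity eventually produces the same worst-case order, including its dependence on the other parameters.

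**Remark 3.** Some restriction on $\gamma$ is necessary. For $\gamma=1$, only complete graphs satisfy Assumption 3, and Theorem 2(c) gives $O(T^{-1/2})$ at every size. Thus extreme clients alone do not explain the exponent $1/3$.

## 5 Conclusion

A constant spectral gap does not make geometry-aware consensus insensitive to network size. In the setting above, the best worst-case rate at the averaged model deteriorates from $T^{-2/3}$ to $T^{-1/3}$ as the network grows. The rate $T^{-1/2}$ survives for the median client, where it is optimal at unrestricted size. The loss comes from broken links enabling further links to break.

## References

Anonymous. Geometry-aware slow-fast learning for decentralized federated learning. Submission to ICLR, 2027.

M. J. Black, G. Sapiro, D. H. Marimont, and D. Heeger. Robust anisotropic diffusion. *IEEE Trans. Image Processing*, 1998.

A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

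M. Fang et al. Byzantine-robust decentralized federated learning. arXiv:2406.10416, 2024.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.

A. A. Griffith. The phenomena of rupture and flow in solids. *Phil. Trans. Royal Society A*, 1921.

R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. *JASSS*, 2002.

J. P. Keener. Propagation and its failure in coupled systems of discrete excitable cells. *SIAM J. Applied Mathematics*, 1987.

K. Kendall. Thin-film peeling: the elastic term. *J. Physics D*, 1975.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

I. Lobel, A. Ozdaglar, and D. Feijer. Distributed multi-agent optimization with state-dependent communication. *Mathematical Programming*, 2011.

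P. Perona and J. Malik. Scale-space and edge detection using anisotropic diffusion. *IEEE TPAMI*, 1990.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.

Y. Takezawa, A. Koloskova, and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

K. Yuan, Q. Ling, and W. Yin. On the convergence of decentralized gradient descent. *SIAM J. Optimization*, 2016.

J. Zeng and W. Yin. On nonconvex decentralized gradient descent. *IEEE Trans. Signal Processing*, 2018.

## A Preliminaries

In Appendices B and C we take $\tau=1$. This loses nothing. Replacing $F_m(\theta)$ by $F_m(\sqrt\tau\,\theta)/\tau$ preserves $\eta$ and $L$, and divides $\Delta$, $\sigma_g^2$ and both errors by $\tau$.

Write $\alpha=\alpha_0$ and $\psi(w)=we^{-w^2}$. Every $W^t$ is nonnegative and stochastic, with $W^t_{mm}\ge\alpha_t\ge\alpha$. We have $\psi'\le1$ everywhere. On $(0,\infty)$, the function $\psi$ is unimodal, has integral $1/2$, and satisfies $\psi(w)\le\min\{1/2,1/w\}$.

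Suppose $\eta L\le1/2$. One local step changes the gradient by at most $\eta L/K$ times its norm. Consequently,

$$
\|G_m(y)-y\|\le2\eta\|\nabla F_m(y)\|,\qquad 
\|G_m(y)-y+\eta\nabla F_m(y)\|\le2\eta^2L\|\nabla F_m(y)\|. \tag{2}
$$

In one dimension, $G_m$ is also nondecreasing and 2-Lipschitz, and

$$
G_m(y)\ge y+\tfrac\eta2|F_m'(y)|\quad\text{whenever }F_m'(y)\le0. \tag{3}
$$

## B Lower Bound Analysis

### B.1 Construction

Set

$$
a=\Big\lfloor\frac1{400\gamma}\Big\rfloor,\quad q=\frac1{\sqrt{2a}},\quad 
\ell=\min\Big\{L,\frac{\sigma_g^2}\Delta\Big\},\quad 
\nu=\lceil(\eta\ell)^{-1/2}\rceil,\quad h=32q\nu,\quad p=\frac{4q}\nu .
$$

Then $q\le10^{-3}$ and $q^2\le400\gamma$. For small $\eta$, also $h\ge2$.

**Trees.** Take a rooted tree with levels $0,\dots,H$. A vertex at level $i<H$ has $b_i$ children, where $b_i=2$ if $i$ is a positive multiple of $17\nu$, and $b_i=1$ otherwise. Put $b_H=1$. Choose the least $H$ for which the number $B$ of vertices is at least $\nu^2$. Then $B\le3\nu^2$ and $H=O(\nu\log\nu)$.

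Let $\kappa$ be the least even common multiple of the numbers $8a-r$ for $r\in\{3,5,a+1,2a+1,3a+1\}$. Replace each vertex by a group of $\kappa$ clients, and each edge by an $a$-regular bipartite graph. Take two copies of the result, called the *positive* and *negative trees*.

**Hub.** By Friedman (2008), for every sufficiently large even $k$ there is a simple cubic graph on $k$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2.9$. Its bipartite double cover has Laplacian gap at least $1/10$. The *hub* is this cover for
$$k=\kappa B\,\lceil2000q^2/(\eta\Delta)\rceil .$$
Choose $\kappa B$ *anchors* on one side of the hub and match them with the clients of the positive tree. Join each anchor to its partner and to the partner's copy in the negative tree.

**Regularity.** Consider the tree groups, the set of anchors, the rest of the anchors' side, and the other side of the hub. Each is an independent set whose size is divisible by $\kappa$ and whose members have a common degree $r$ from the list above. Partition each such set into blocks of size $8a-r$, identically in the two trees, and make each block a clique.

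The graph is now $(8a-1)$-regular, so $\alpha=1/(8a)=q^2/4$. It has $M=O(\eta^{-2})$ clients. The fraction $\delta$ of tree clients satisfies

$$
\frac{\eta\Delta}{4000q^2}\le\delta\le\frac{\eta\Delta}{2000q^2}. \tag{4}
$$

**Objectives.** Write $\theta=(u,v)$ and $F_m=U_m(u)+V_m(v)$. Let $\chi$ equal $1$ on $(-\infty,2h]$, equal $0$ on $[3h,\infty)$, and be linear in between. In the positive tree, set

$$
-\eta U_m'(u)=\begin{cases}4q\,\chi(u/\nu)&\text{at level }0,\\ p\,\chi(u)&\text{at all other levels.}\end{cases}
$$

The negative tree uses $U_m(-u)$, and the hub uses $U_m=0$.

All hub clients share one function $V_{\rm hub}$, and all tree clients share one function $V_{\rm tree}$. We choose these in Sec. B.4. Both will be $L$-smooth, with derivative $-\eta$ on $(-\infty,0]$. The initial model is

$$
\theta^0=(0,-\eta^2T_0),\qquad T_0=512\nu(H+1)=O(\eta^{-1}\log(1/\eta)).
$$

The *gap* of a function means its initial value minus its infimum.

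**Lemma 1.** *The graph satisfies Assumption 3. The functions $U_m$ are $L$-smooth, their mean gap is at most $\Delta/2$, and $\frac1M\sum_m\sup|U_m'|^2\le\sigma_g^2/2$.*

*Proof.* We have $W^0=\alpha(I+\mathrm{Adj})$, where $\mathrm{Adj}$ is the adjacency matrix. The identity plus the adjacency matrix of the cliques is positive semidefinite. The remaining edges have maximum degree $3a+1$. Hence $W^0\succeq-\frac12I$.

Let $z\in\mathbb R^M$ have mean $\mu$ on the hub. Let $Q_1$ and $Q_2$ be its sums of squared differences over the cubic edges and the anchor edges, respectively. Then $\sum_{\rm hub}(z_m-\mu)^2\le10Q_1$. Each anchor serves two tree clients, so $\sum_{\rm trees}(z_m-\mu)^2\le2Q_2+40Q_1$. The Laplacian gap is therefore at least $1/50$, and the gap of $W^0$ is at least $\alpha/50\ge\gamma$.

Each $U_m'$ has Lipschitz constant at most $1/(8\eta\nu^2)\le L$. A tree client outside level $0$ has gap $5hp/(2\eta)=320q^2/\eta$ and $\sup|U_m'|^2\le16q^2\ell/\eta$. At level $0$ both bounds are multiplied by $\nu^2$, but that level holds at most a $\nu^{-2}$ fraction of the tree clients. By Eq. (4), the two means are at most $0.32\Delta$ and $0.016\,\ell\Delta$. ∎

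### B.2 Peeling

Exchanging the trees and reflecting $u$ preserves the instance. Thus every hub client has $u=0$ at all times.

Until round $T_0$, all clients have the same second coordinate, $v=-\eta^2(T_0-t)$. During this phase, a hub client that is not an anchor agrees with all its neighbors, so $\alpha_t=\alpha$. By induction, all clients at level $i$ of the positive tree share a value $u_i^t$.

Omitting the superscript $t$, define the *stretch* $w_i=u_i-u_{i+1}$ and the *tension* $s_i=\psi(w_i)/8$ for $0\le i<H$. Put $s_{-1}=s_H=0$. Eq. (1) becomes

$$
y_i=u_i+s_{i-1}-b_is_i-\alpha\psi(u_i),\qquad u_i^{t+1}=G_i(y_i), \tag{5}
$$

where $G_i$ is the local map in the coordinate $u$ at level $i$. Note that $|y_i-u_i|\le1$. The maps $G_i$ are nondecreasing, and $G_0\ge G_1=\dots=G_H$.

Put $\pi_i=G_i(y_i)-y_i$. Let $p_0=4q$, and let $p_i=p$ for $i\ge1$. The definition of $U_m$ gives:

- $0\le\pi_i\le p_i$ always;
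- $\pi_i=p_i$ if $u_i\le h$;
- $\pi_i=0$ if $i\ge1$ and $u_i>4h$.

With $d_i=u_i^{t+1}-u_i^t$, Eq. (5) is the balance identity

$$
b_is_i=s_{i-1}+\pi_i-\alpha\psi(u_i)-d_i. \tag{6}
$$

We first show that the links inside the tree hold.

**Lemma 2.** *Along the recursion (5) started at $u^0=0$, we always have $0\le w_i\le1/2$ and $0\le d_i\le28q$.*

*Proof.* Let $\mathcal C$ be the convex set on which all $w_i\in[0,1/2]$. On $\mathcal C$ we have $8s_i\le w_i\le16s_i$ and $\psi'(w_i)\ge0$. The Jacobian of $u\mapsto y$ has nonnegative off-diagonal entries there, and its diagonal entries are at least $1-3/8-\alpha>0$. So the update preserves coordinatewise order on $\mathcal C$.

We prove by induction that $u^t\in\mathcal C$ and $u^{t+1}\ge u^t\ge0$. This holds at $t=0$. Suppose it holds at $t$. Then Eq. (6) gives $s_i\le s_{i-1}+\pi_i$, and in particular $s_0\le4q$.

If $s_i>4q$, let $k<i$ be the last index before $i$ with $s_k\le4q$. The points $u_{k+1},\dots,u_i$ are at least $32q$ apart, so at most $1+4\nu$ of them lie in $[0,4h]$. The others have $\pi_l=0$. Therefore, for every $i$,
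$$s_i\le4q+(1+4\nu)p\le24q .$$
Eq. (6) now gives $d_i\le28q$. Hence $w_i^{t+1}\le16\cdot24q+28q\le1/2$.

In the other direction, $y_i-y_{i+1}\ge w_i-3s_i-\alpha w_i\ge0$, which gives $w_i^{t+1}\ge0$. Thus $u^{t+1}\in\mathcal C$, and order preservation yields $u^{t+2}\ge u^{t+1}$. ∎

Next we show that all the links to the hub break.

**Lemma 3.** *For every level $i$, $u_i^{T_0}>h/2$.*

*Proof.* Fix a round in which $u_H\le h/2$, and let $j$ be the first level with $u_j\le h$. We claim that $\sum_{i\ge j}d_i>q/8$.

Suppose not. Among any $17\nu$ consecutive levels, at most one has $b_l=2$. Unrolling Eq. (6) over such levels therefore multiplies each term by $1$ or $1/2$. For $j-1\le k<i\le\min\{H,k+17\nu\}$, this gives

$$
s_i\ge\frac12\Big(s_k+\sum_{l=k+1}^ip_l\Big)-\alpha\sum_{l=k+1}^i\psi(u_l)-\frac q8. \tag{7}
$$

*Step 1: some $k\ge j-1$ has $s_k\ge q$.* If $j=0$, Eq. (7) gives $s_0\ge2q-\alpha-q/8\ge q$.

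Let $j\ge1$, and suppose that $s_l<q$ for all $l\ge j-1$. The corresponding stretches are below $16q$. Since $u_{j-1}>h$ and $u_H\le h-16q\nu$, the levels $j,\dots,j+\nu-1$ exist and lie above $h/2$. Using $\psi(u)\le1/u$ in Eq. (7), we get the contradiction
$$
s_{j+\nu-1}\ge\frac{\nu p}2-\frac{2\alpha\nu}h-\frac q8=2q-\frac q{64}-\frac q8>q .
$$

*Step 2: this tension cannot be absorbed.* We show by induction that $i<H$ and $s_i\ge q/4$ for $k\le i\le k+17\nu$. This holds for $i=k$, because $s_k\ge q$ and $s_H=0$.

Suppose it holds up to $i-1$. Then $i\le H$, and $u_{k+1},\dots,u_i$ are nonnegative and at least $2q$ apart. Comparing a sum of the unimodal function $\psi$ with its integral gives
$$
\alpha\sum_{l=k+1}^i\psi(u_l)\le\frac{q^2}4\Big(\frac1{2q}\int_0^\infty\psi+2\max\psi\Big)\le\frac q{16}+\frac{q^2}4\le\frac q8 .
$$
Eq. (7) yields $s_i\ge q/4$, and hence $i<H$. This completes the induction.

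It follows that $u_{k+1+17\nu}\le u_{k+1}-34q\nu\le h-34q\nu<0$. This contradicts $u\ge0$ and proves the claim.

Finally, consider $\Phi=\sum_i\min\{u_i,2h\}$. By Lemma 2 and the claim, $\Phi$ increases by more than $q/8$ in every round with $u_H\le h/2$. But $0\le\Phi\le2h(H+1)=T_0q/8$. Since $u_H$ is nondecreasing in time, $u_H^{T_0}>h/2$. All other levels lie at or above $u_H$. ∎

### B.3 Dynamics After Separation

Call the hub and the two trees the three *parts*. Put $\zeta=\psi(h/2)=e^{-\Omega(1/\eta)}$.

**Lemma 4.** *For all $t\ge T_0$, every tree client has $|u|\ge h/2$. In these rounds, the mixed $v$-coordinate of each client is within $\zeta$ of the convex hull of the $v$-coordinates in its part.*

*Proof.* Suppose all clients of the positive tree have $u\ge h/2$, as they do at $T_0$. The mixed model of client $m$ is a convex combination of models in its own part, plus the sum of $W^t_{mn}(\theta_n-\theta_m)$ over its anchor edges.

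In the positive tree, this sum lowers $u$ by at most $\zeta$. The new value is therefore at least $G_1(h/2-\zeta)=h/2-\zeta+p\ge h/2$. Induction and symmetry prove the first claim.

Every client has at most two anchor edges. Their total contribution to $v$ has modulus at most $2e^{-h^2/4}\max\psi\le\zeta$. ∎

Let $T\ge\eta^{-5/4}$ and $S=\min\{T,\eta^{-2}\}$. For $R\in[1,1/\eta]$, put $g=16R/(\eta S)$, so that $\eta\le g\le16\eta^{1/4}R$. With $v_+=\max\{v,0\}$, define

$$
\varphi_R(v)=\begin{cases}\min\{\eta+Lv_+,\ g\},&v\le R,\\ \max\{g-L(v-R),\ -\eta\},&v>R.\end{cases}
$$

For small $\eta$, this function is $L$-Lipschitz. It equals $\eta$ on $(-\infty,0]$ and $-\eta$ on $[3R/2,\infty)$.

**Lemma 5.** *If a part uses $-V'=\varphi_R$, then $V$ has gap at most $2gR$, and every client of that part has $v\in[R,2R]$ for all $t\ge S/2$.*

*Proof.* The gap is at most $\eta^3T_0+gR+g^2/(2L)\le2gR$.

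Let $G$ be the local map in $v$. For $v\in[0,R]$ we have $\varphi_R(v)\ge\eta$. Eq. (3) and the bound $2\zeta\le\eta^2/4$ give
$$G(v-\zeta)\ge v+\eta\varphi_R(v)/4 .$$
Let $\underline v$ be the smallest $v$-coordinate in the part. It equals $0$ at time $T_0$. By Lemma 4 and monotonicity of $G$, it grows by at least $\eta\varphi_R(\underline v)/4$ per round until it reaches $R$, and it never returns below $R$.

While $\eta+L\underline v<g$, the quantity $\eta+L\underline v$ grows by a factor of at least $1+\eta L/4$ per round. This stage lasts $O(\eta^{-1}\log(1/\eta))$ rounds. A further $\lceil4R/(\eta g)\rceil=\lceil S/4\rceil$ rounds suffice to reach $R$. Since $S\ge\eta^{-5/4}$, the total time, including $T_0$, is at most $S/2$.

For the upper bound, $G(2R+\zeta)=2R+\zeta-\eta^2\le2R$. By Lemma 4, no coordinate in the part ever exceeds $2R$. ∎

### B.4 Proof of Theorem 1

By Lemma 1, the instance is admissible if the functions $V_m$ have mean gap at most $\Delta/2$ and satisfy $\frac1M\sum_m\sup|V_m'|^2\le\sigma_g^2/2$. Below, $o(\cdot)$ refers to $\eta\to0$, uniformly in $T$. At least a third of the rounds $t<T$ satisfy $t\ge S/2$, so it suffices to bound the error in those rounds.

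**(a)** Take $R=q\sqrt S$ and
$$
-V_{\rm tree}'=\varphi_R,\qquad V_{\rm hub}'(v)=\min\{Lv_+-\eta,\ \sigma_g/2\}.
$$
Here $gR=16q^2/\eta$. By Eq. (4), the mean gap is at most $32\delta q^2/\eta+o(1)\le\Delta/2$. Also $\delta g^2=O(1/(\eta S))=o(1)$, so the mean of $\sup|V_m'|^2$ is at most $\sigma_g^2/4+o(1)$.

By Eq. (3), the hub's local map satisfies $G(-\zeta)\ge\eta^2/2-2\zeta\ge0$. By Lemma 4, all hub clients therefore keep $v\ge0$ after $T_0$. For $t\ge S/2$, Lemma 5 gives $\bar v^t\ge\delta R$. Hence
$$
\partial_vf(\bar\theta^t)\ge(1-\delta)\min\{L\delta R-\eta,\ \sigma_g/2\}-\delta g\ge\tfrac14\min\{L\delta R,\ \sigma_g\}.
$$
The last step holds because $\eta$ and $\delta g$ are both $o(\min\{\delta R,1\})$. Finally, Eq. (4) and $q^2\le400\gamma$ give
$$
(\delta R)^2\ge\frac{\Delta^2\eta^2S}{4000^2\cdot400\,\gamma}.
$$
Since $\eta^2S=\min\{\eta^2T,1\}$, this proves (a).

**(b)** Now $S=\eta^{-2}$. Take $R=\beta\eta^{-1/2}$ for a constant $\beta>0$, and set
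$$
-V_{\rm hub}'=\varphi_R,\qquad -V_{\rm tree}'(v)=\big(\min\{\eta+Lv_+,\ L(3R-v)\}\big)_+ .
$$
The hub has gap at most $2gR=32\beta^2$, and $\sup|V_{\rm hub}'|=g=o(1)$. The trees have gap at most $6LR^2+o(1)$, and $\sup|V_{\rm tree}'|\le2LR$. Since $\delta R^2=O(\beta^2)$, the instance is admissible for a sufficiently small $\beta$.

For $t\ge S/2$, every hub client has $v\in[R,2R]$. On this interval, $-V_{\rm tree}'\ge LR$ and $-V_{\rm hub}'\ge-\eta$. So every hub client satisfies
$$
-\partial_vf(\theta_m^t)\ge\delta LR-\eta=\Omega(\sqrt\eta).
$$
The hub contains more than half of the clients, which proves (b). ∎

## C Upper Bound Analysis

Stack the models into $\boldsymbol\theta^t$ and the gradients $\nabla F_m(\theta_m^t)$ into $\mathbf g^t$. Let $\bar g^t$ be the mean of these gradients, and put $D^t=\boldsymbol\theta^{t+1}-\boldsymbol\theta^t$. Define

$$
J(\boldsymbol\theta)=\frac\alpha2\sum_{\text{edges }\{m,n\}}\big(1-e^{-\|\theta_m-\theta_n\|^2}\big),\qquad 
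E^t=J(\boldsymbol\theta^t)+\eta\sum_m\big(F_m(\theta_m^t)-\inf F_m\big).
$$

### C.1 Preliminary Lemmas

**Lemma 6.** *For small $\eta$ and $T\le c\eta^{-3}$, all $t\le T$ satisfy*
$$E^t\le2\eta M\Delta,\qquad \|\mathbf g^t\|^2\le4LM\Delta,\qquad \alpha_t/\alpha=1+O(\eta).$$
*Moreover,*
$$
\sum_{t<T}\|D^t\|^2\le32\eta M\Delta,\qquad \frac1T\sum_{t<T}\|\bar g^t\|^2\le\frac{96\Delta}{\eta T}+O(\eta^2).
$$

*Proof.* Initially $E^0\le\eta M\Delta$. Suppose $E^t\le2\eta M\Delta$. Smoothness gives $\|\nabla F_m\|^2\le2L(F_m-\inf F_m)$, so $\|\mathbf g^t\|^2\le4LM\Delta$.

The maximum weighted degree is at least the mean weighted degree. By regularity, this gives $1\ge\alpha/\alpha_t\ge1-4J/M\ge1-8\eta\Delta$.

Since $\nabla J=\alpha\mathcal L^t\boldsymbol\theta^t$, mixing subtracts $(\alpha_t/\alpha)\nabla J$ from $\boldsymbol\theta^t$. By Eq. (2) and smoothness,
$$
D^t=-\nabla J-\eta\mathbf g^t+\mathbf e^t,\qquad \|\mathbf e^t\|=O(\eta)\big(\|\nabla J\|+\eta\|\mathbf g^t\|\big).
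$$
Substituting $\|\nabla J\|\le\|D^t\|+\eta\|\mathbf g^t\|+\|\mathbf e^t\|$ gives $\|\mathbf e^t\|=O(\eta\|D^t\|+\eta^2\sqrt M)$.

Assumption 3 gives $\alpha\mathcal L^t\preceq I-W^0\preceq\frac74I$. By concavity of $s\mapsto1-e^{-s}$,
$$
J(\boldsymbol\theta^{t+1})-J(\boldsymbol\theta^t)\le\langle\nabla J,D^t\rangle+\tfrac\alpha2\langle D^t,\mathcal L^tD^t\rangle\le\langle\nabla J,D^t\rangle+\tfrac78\|D^t\|^2 .
$$
Adding the smoothness inequalities for the $F_m$ and using Young's inequality yields
$$
E^{t+1}\le E^t+\langle\mathbf e^t-D^t,D^t\rangle+\Big(\frac78+\frac{\eta L}2\Big)\|D^t\|^2\le E^t-\frac{\|D^t\|^2}{16}+O(\eta^4M).
$$
Choose $c$ so that the last terms sum to at most $\eta M\Delta$ over $T$ rounds. This closes the induction, and telescoping bounds $\sum_t\|D^t\|^2$.

The client components of $\nabla J$ sum to zero. Therefore
$$\eta^2M\|\bar g^t\|^2\le\|\mathbf e^t-D^t\|^2\le3\|D^t\|^2+O(\eta^4M),$$
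which gives the final claim. ∎

**Lemma 7.** *Under the same conditions, fix $t\le T$. Let $X=\|\theta_m^t-\theta_n^t\|$ for independent uniform clients $m,n$. Then*
$$
\mathbb E\min\{X^2,1\}\le\varepsilon:=\frac{16\eta\Delta}\gamma,\qquad 
\mathbb EX^2\le\frac2M\|\boldsymbol\theta^t-\boldsymbol\theta^0\|^2\le64\eta\Delta T .
$$

*Proof.* Gaussian kernel matrices are positive semidefinite. Hence there are unit vectors $\xi_m$ with $\langle\xi_m,\xi_n\rangle=e^{-\|\theta_m^t-\theta_n^t\|^2}$ for all $m,n$. Applying the spectral gap of $W^0$ to these vectors gives
$$
4J=\alpha\sum_{\rm edges}\|\xi_m-\xi_n\|^2\ge\gamma\sum_m\|\xi_m-\bar\xi\|^2=\gamma M\,\mathbb E\big(1-e^{-X^2}\big).
$$
The first claim follows from $1-e^{-s}\ge\frac12\min\{s,1\}$ and $J\le2\eta M\Delta$.

For the second, $\mathbb EX^2$ is twice the variance of the models, and $\|\boldsymbol\theta^t-\boldsymbol\theta^0\|^2\le T\sum_{s<T}\|D^s\|^2$. ∎

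### C.2 Proof of Theorem 2

**(a)** Smoothness gives $\|\nabla f(\bar\theta^t)-\bar g^t\|\le L\,\mathbb EX$. Split this expectation at $X=1$ and apply Cauchy–Schwarz:

$$
\|\nabla f(\bar\theta^t)\|\le\|\bar g^t\|+L\sqrt\varepsilon+L\sqrt{64\eta\Delta T\,\Pr(X>1)}. \tag{8}
$$

Since $\Pr(X>1)\le\varepsilon$, squaring and averaging over $t$ proves the bound on $\mathcal R_{\rm avg}$.

By Markov's inequality, at least three quarters of the clients $n$ satisfy $\mathbb E_m\min\{X^2,1\}\le4\varepsilon$. Fix one, and put $z=\theta_n^t$. Then $\nabla f(z)-\bar g^t=\mathbb E_m[\nabla F_m(z)-\nabla F_m(\theta_m^t)]$. On $\{X\le1\}$, use smoothness. On $\{X>1\}$, use Cauchy–Schwarz, Assumption 2 and Lemma 6. This gives
$$
\|\nabla f(z)-\bar g^t\|\le2\sqrt\varepsilon\,\big(L+\sigma_g+\|\nabla f(z)\|+2\sqrt{L\Delta}\big).
$$
For small $\eta$, it follows that $\|\nabla f(z)\|\le2\|\bar g^t\|+O(\sqrt\varepsilon)$. This proves the bound on $\mathcal R_{\rm med}$.

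**(b)** Let $\Xi_t^2=\sum_m\|\theta_m^t-\bar\theta^t\|^2$, and suppose $\Xi_t\le1/2$. Then $X^2\le1/2$ for all pairs, so every affinity is at least $1/2$. By Assumption 3 and Lemma 6, the spectrum of $W^t$ on $\mathbf1^\perp$ lies in $[-7/8,\,1-\gamma/2]$. Mixing moves $\boldsymbol\theta^t$ by at most $2\Xi_t\le1$, so Eq. (2) gives
$$
\Xi_{t+1}\le(1-\gamma/8)\,\Xi_t+2\eta\big(\|\mathbf g^t\|+L\big).
$$
Since $\Xi_0=0$, induction gives $\Xi_t=O(\eta\sqrt M)\le1/2$ when $M\le c\eta^{-2}$, after decreasing $c$ if needed. The argument in (a) now applies with $\varepsilon=O(\eta^2)$ and $\Pr(X>1)=0$.

**(c)** Here $\alpha=1/M$. Let $Q=\{m:\eta\|\nabla F_m(\theta^0)\|\le1/50\}$. By Lemma 6, only $O(\eta^2M)$ clients lie outside $Q$. We show by induction that the models in $Q$ have diameter at most $1/2$.

Suppose this holds in round $t<T$. By Lemma 7 and $T\le\eta^{-2}$, some model in $Q$ is within $O(\eta^{-1/2})$ of $\theta^0$, and hence all of them are.

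In the mixing step, the terms $W^t_{mn}(\theta_n-\theta_m)$ with $n\notin Q$ have total norm $O(\eta^2)$, because $\psi$ is bounded. What remains is multiplication by a stochastic matrix on $Q$ whose entries are at least $e^{-1/4}/M$. Its rows share mass at least $3/4$. So the diameter after mixing is at most $1/8+O(\eta^2)$.

By Eq. (2), the local steps then move each member of $Q$ by at most $1/25+O(\sqrt\eta)$. This closes the induction.

Therefore $\Pr(X>1)=O(\eta^2)$. Eq. (8) gives $\mathcal R_{\rm avg}=O(1/(\eta T)+\eta+\eta^3T)$, and $\eta^3T\le\eta$. ∎

## D Proof of Theorem 3

Put $\eta_\star=(\gamma\tau/(L^2\Delta T^2))^{1/3}$. Then
$$
\frac\Delta{\eta_\star T}=\frac{L^2\Delta^2\eta_\star^2T}{\gamma\tau}=\Big(\frac{L^2\Delta^4}{\gamma\tau T}\Big)^{1/3}.
$$

**Upper bounds.** Apply Theorem 2(a) with $\eta=\eta_\star$ for the averaged model, and with $\eta=T^{-1/2}$ for the median. In the first case, the term $O(\eta_\star)$ is negligible for large $T$.

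For finite $N$, also apply Theorem 2(b) with $\eta$ a small constant multiple of $N^{-1/2}$. The condition $T\le c\eta^{-3}$ holds because $N\ge T^{2/3}$. Both errors are then $O(\sqrt N/T+1/N)=O(\sqrt N/T)$.

**Lower bounds.** Let $g^2=\min\{\Delta/(2\eta T),L\Delta\}$ with $g>0$. Give two adjacent clients the same scalar objective, whose derivative equals $-g$ up to $\eta gT$, rises to zero with slope $L$, and then stays zero. Starting at $0$, its gap is $\eta g^2T+g^2/(2L)\le\Delta$. Hence, for both measures,

$$
\mathcal R(\eta,T,N)\ge\min\Big\{\frac\Delta{2\eta T},\,L\Delta\Big\}. \tag{9}
$$

Fix $\eta_0\le1/(2L)$ such that Theorem 1 holds for all $\eta\le\eta_0$. The following cases cover every step size.

1. *$\eta\le\eta_0$ and $N<C\eta^{-2}$.* Eq. (9) gives $\Omega(\min\{\sqrt N/T,1\})$.

2. *$\eta\le\eta_0$ and $N\ge C\eta^{-2}$.* For the averaged model, use Eq. (9) if $\eta\le\eta_\star$. Otherwise $\eta^{-5/4}=O(T^{5/6})\le T$, and Theorem 1(a) applies. For large $T$, either bound is at least an absolute constant times $\Delta/(\eta_\star T)$. For the median, use Eq. (9) if $\eta\le T^{-1/2}$, and Theorem 1(b) otherwise. Both give $\Omega(T^{-1/2})$.

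3. *$\eta_0<\eta\le2K/L$.* Take the instances of Theorem 1 for step size $\eta_0$, which have at most $N$ clients once $T$ is large. Multiply their objectives by $\eta_0/\eta$. This preserves the assumptions and the trajectories, so both worst-case errors are $\Omega(1)$.

4. *$\eta>2K/L$.* Give two adjacent clients the objective $L\theta^2/2$, with $\theta^0=\sqrt{2\Delta/L}$. Then $|\theta|$ never decreases, so both errors are at least $2L\Delta$.

These cases prove both rate formulas. When $N=\infty$, case 1 does not occur, which gives the statement with absolute constants. ∎

## E Discussion of Limitations and Future Work

The results are worst-case and asymptotic. We have not optimized $\gamma_0$, and the construction makes no prediction about experiments with tens of clients. It remains open to find the largest gap that permits peeling.

The lower bounds also hold for any class that allows gradient noise or an additional fixed personal block, since both can be trivial. The upper bounds cover only exact gradients and fully shared parameters. Time-varying step sizes, temperatures that grow with $T$, and the shrinkage term of GeoSF are not treated.
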